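# The Exact Cost of Option Memory in Predictive State Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of a linear predictive state representation (PSR) is the rank of its system-dynamics matrix. Wolfe and Singh (2006) proved that passing from primitive actions to options cannot raise this rank if the options ignore what happened before they started and terminate deterministically. We treat arbitrary options. To each option set we attach a *memory rank* $\kappa$, independent of the environment, and prove that a system of rank $n$ has option-level rank at most $\kappa n+O(1)$. When the primitive actions are among the options, we prove converses. For a class that includes all options of bounded duration and all finite-state options, the worst-case rank is exactly $\kappa n+c$ for large $n$ if $\kappa$ is finite, and is superlinear otherwise. With no restriction on the options, we identify the option sets that never raise the rank, and we determine every finite-valued worst-case growth function.

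An agent that plans with options (Sutton et al., 1999) needs to predict their outcomes. A linear PSR (Littman et al., 2002) can make these predictions using $rank(\mathcal D^\Omega)$ core tests, where $\mathcal D^\Omega$ is the option-level version of the system-dynamics matrix $\mathcal D$. Wolfe and Singh (2006, Theorem 4) proved that $rank(\mathcal D^\Omega)\le rank(\mathcal D)$ for a class of options that cannot consult the past. They also gave an option outside that class for which the inequality fails.

Many skills do consult the past, for example to resume a task or retrace a route. How much larger must the model become? We show that the answer is governed by the rank of a matrix that describes the options alone and whose entries do not commute. The earlier theorem is a case in which this rank is one.

## 1. Background and Definitions

The sets of actions $A$, observations $O$ and options $\Omega$ are finite, with $|A|,|O|\ge2$. Primitive histories and tests are words over $\Sigma=A\times O$. Option histories and tests are words over $\Gamma=\Omega\times O$, where each option is paired with its last observation. The empty word is $\epsilon$. We fix distinct actions $a_1,a_2$ and distinct observations $o_1,o_2$, and write $s$ for the letter $a_1o_1$.

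We say that $\Omega$ *contains the primitives* if, for each action, some option takes that action and stops. We then regard $\Sigma$ as a subset of $\Gamma$.

An option that started after history $h$ and has since produced the word $x$ draws its next action from $\pi(\cdot|h,x)$. After each step it stops with probability $\beta(h,x)$. Both functions are arbitrary. As in the proof of Wolfe and Singh, we let every option be tested from every history.

Let $\gamma=(\omega,o)$, and let $x$ be a word of length $l\ge1$ with actions $b_1,\dots,b_l$ and last observation $o$. The option's own contribution to the probability of producing $x$ is

$$\tau_h(\gamma,x)=\beta(h,x)\prod_{i=1}^{l}\pi(b_i|h,x_{<i})\prod_{i=1}^{l-1}\bigl(1-\beta(h,x_{\le i})\bigr).$$

For all other $x$, put $\tau_h(\gamma,x)=0$. Let $\mathcal S$ be the ring of real formal power series in the noncommuting letters of $\Sigma$. For option tests $v$, define $T_h(v)=\sum_x\tau_h(v,x)\,x\in\mathcal S$ by

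$$T_h(\epsilon)=1,\qquad T_h(\gamma v)=\sum_x\tau_h(\gamma,x)\,x\,T_{hx}(v).\tag{1}$$

The coefficient $\tau_h(v,x)$ is the probability that $v$ succeeds by producing exactly $x$ when the environment is certain to supply the observations of $x$. It therefore lies in $[0,1]$.

### 1.1. System-dynamics Matrices and Their Column Spaces

A *system* is a function $P:\Sigma^*\to[0,1]$ with $P(\epsilon)=1$ and $\sum_oP(h\,ao)=P(h)$ for all $h,a$. Its predictions are $p(w|h)=P(hw)/P(h)$. Up to row scaling and zero rows, $\mathcal D$ is the matrix $[P(hw)]$ (Singh et al., 2004). We write $\mathcal C(P)$ for the span of the columns $h\mapsto P(hw)$.

A system of rank $n$ has a representation $P(w)=\alpha M(w)e$, where $M(w)$ is the product of $n\times n$ matrices $M_\sigma$ along $w$. Conversely, a representation of size $n$ gives rank at most $n$ (Carlyle & Paz, 1971; Fliess, 1974).

Define

$$(L_v\varphi)(h)=\sum_x\tau_h(v,x)\,\varphi(hx).$$

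Then $(L_vP)(h)=P(h)\,p(v|h)\le1$, and (1) gives $L_{\gamma v}P=L_\gamma L_vP$. The sum converges absolutely for $\varphi\in\mathcal C(P)$, since $|\varphi|$ is bounded by a multiple of $P$. Let $\mathcal C^\Omega(P)$ be the span of the functions $L_vP$.

Up to row scaling, the $(u,v)$ entry of $\mathcal D^\Omega$ is $\sum_h\tau_\epsilon(u,h)(L_vP)(h)$. If $u$ is a primitive history, this equals $(L_vP)(u)$. Hence

$$rank(\mathcal D^\Omega)\le\dim\mathcal C^\Omega(P),\quad\text{with equality if $\Omega$ contains the primitives.}\tag{2}$$

If $\Omega$ contains the primitives, $L_v$ sends the column $P(\cdot\,w)$ to $L_{vw}P$. In that case

$$L_v\,\mathcal C(P)\subseteq\mathcal C^\Omega(P).\tag{3}$$

## 2. Extending the Rank Bound to All Options

The *inner rank* $\rho(B)$ of a finite matrix over $\mathcal S$ is the least $r$ such that $B=B'B''$ over $\mathcal S$, where $B'$ has $r$ columns (Cohn, 2006). For an infinite matrix we take the supremum over finite submatrices. Put

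$$\kappa_k=\rho\bigl([T_h(v)]_{|h|\ge k,\ v\in\Gamma^*}\bigr),\qquad\kappa=\min_{k\ge0}\kappa_k.$$

We call $\kappa\in\{1,2,\dots,\infty\}$ the *memory rank* of $\Omega$. It can be small even when an option remembers an unbounded amount.

**Example:** Let $r(h)$ be the number of consecutive letters $s$ at the end of $h$. The option $\omega$ takes $a_1$ up to $r(h)$ times, breaking off if it sees anything other than $o_1$. It then takes $a_2$ and stops. Let $\Omega$ consist of $\omega$ and the primitives. With $J=(1-s)^{-1}\sum_{o\ne o_1}a_1o$, we have

$$T_h((\omega,o))=\bigl(J+s^{r(h)}(1-J)\bigr)(a_2o).$$

The letter $s$ increases $r$ by one, and every other letter of $\Gamma$ resets it to zero. Induction in (1) gives $T_h(v)=B_v+s^{r(h)}C_v$, with $B_v$ and $C_v$ independent of $h$. So $\kappa_0\le2$, although $\omega$ needs an unbounded counter. □

Let $N_k$ be the number of words in $\Sigma^*$ shorter than $k$, so that $N_0=0$.

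**Theorem 1.** *For every option set, every system and every $k\ge0$,*

$$rank(\mathcal D^\Omega)\le\kappa_k\,rank(\mathcal D)+N_k.$$

*Proof.* We may assume that $n=rank(\mathcal D)$ and $\kappa_k$ are finite. Take finite sets $H$ of histories of length at least $k$ and $V$ of option tests. On $H\times V$, write $T_h(v)=\sum_{i=1}^{\kappa_k}B_{hi}C_{iv}$.

Let $(\alpha,M,e)$ represent $P$ in size $n$. The substitution $\sigma\mapsto tM_\sigma$ is a ring homomorphism from $\mathcal S$ to the $n\times n$ matrices over $\mathbb R[[t]]$. Therefore

$$G_t(h,v):=\sum_x\tau_h(v,x)P(hx)\,t^{|x|}=\sum_{i=1}^{\kappa_k}\bigl[\alpha M(h)B_{hi}(tM)\bigr]\bigl[C_{iv}(tM)e\bigr].$$

So all minors of $G_t$ of order $\kappa_kn+1$ vanish as power series. The factors on the right may diverge at $t=1$. However, the entries of $G_t$ converge absolutely there, to $(L_vP)(h)$, so these minors also vanish at $t=1$.

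Thus the rows of $[(L_vP)(h)]$ with $|h|\ge k$ have rank at most $\kappa_kn$. There are $N_k$ other rows, and (2) finishes the proof. □

Call $\Omega$ *local* if $T_h(\gamma)$ is independent of $h$ for each $\gamma\in\Gamma$. Then all rows of $[T_h(v)]$ coincide, so $\kappa_0=1$ and $rank(\mathcal D^\Omega)\le rank(\mathcal D)$. The options covered by Wolfe and Singh's theorem are local. The counter in the example is not, and Theorem 1 shows that it at most doubles the rank of any system.

## 3. Worst-Case Model Size

To measure the cost of a fixed option set, define

$$R_\Omega(n)=\sup\{rank(\mathcal D^\Omega):rank(\mathcal D)\le n\}.$$

The four theorems of this section are proved in the Appendix.

**The Exact Growth Law:** Call $\Omega$ *tame* if, for each $\gamma\in\Gamma$, the series $T_h(\gamma)$, $h\in\Sigma^*$, span a finite-dimensional real vector space. Options of bounded duration are tame, however they depend on the past. So are options of unbounded duration that use an arbitrary function of the past to select among finitely many behaviors.

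**Theorem 2.** *Let $\Omega$ be tame and contain the primitives. If $\kappa<\infty$, there is an integer $c$ such that*

$$R_\Omega(n)\le\kappa n+c\ \text{ for all }n,\qquad R_\Omega(n)=\kappa n+c\ \text{ for all sufficiently large }n.$$

*Here $1-\kappa\le c\le N_k$ for any $k$ with $\kappa_k=\kappa$. If $\kappa=\infty$, then $R_\Omega(n)/n\to\infty$.*

So Theorem 1 gives the best possible multiplier for each such option set individually, and it gives a linear bound whenever one exists.

**Options That Cost Nothing:** The next result is a converse to the theorem of Wolfe and Singh. It does not assume tameness.

**Theorem 3.** *Let $\Omega$ contain the primitives. Then $rank(\mathcal D^\Omega)\le rank(\mathcal D)$ holds for every system if and only if $\Omega$ is local.*

**Beyond Tame Options:** Tameness cannot be dropped from Theorem 2. Without it, growth such as $\lfloor3n/2\rfloor$ or $n+\lfloor\sqrt n\rfloor$ occurs.

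**Theorem 4.** *Let $f:\{1,2,\dots\}\to\mathbb Z$. Some option set containing the primitives has $R_\Omega(n)=n+f(n)$ for all $n$ if and only if $f$ is nonnegative and nondecreasing. One non-primitive option suffices.*

**Computing the Memory Rank:** A *finite-state* option set is given by a deterministic automaton that reads the history, together with a finite stochastic controller for each option. The automaton's current state selects the node in which a controller starts.

**Theorem 5.** *The memory rank of a finite-state option set with rational probabilities can be computed in deterministic polynomial time.*

## 4. Examples

In both examples, $\Omega$ consists of the primitives and one further option $\omega$.

**First Letter or Last Letter:** Assign distinct action sequences to the letters of $\Sigma$. The sequence assigned to $\sigma$ gives a series $g_\sigma$, the product of $\sum_oao$ over its actions $a$. These series are linearly independent. The option executes one of the sequences and then $a_1$. At the empty history it uses any fixed sequence.

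Suppose the *last* letter $\sigma$ of $h$ selects the sequence. Then (1) gives $T_h(v)=B_v+g_\sigma C_v$, with $B_v$ and $C_v$ independent of $h$. Every set of rows $|h|\ge k$ includes a submatrix with rows $(1,g_\sigma s)$ and $(1,g_{\sigma'}s)$ for $\sigma\ne\sigma'$. So $\kappa=2$.

Suppose instead that the *first* letter $\sigma$ selects it. Then nonempty histories give $|\Sigma|$ distinct rows, and the test $w(\omega,o_1)$ has entry $wg_\sigma s$. Substitute large generic matrices $X$ for the letters. The $X(w)$ span all matrices and the $(g_\sigma s)(X)$ are linearly independent, so the block rows have full row rank. By Lemma 6, $\kappa=|\Sigma|$.

The two options use automata of essentially the same size. Yet their worst-case ranks are $2n+O(1)$ and $|\Sigma|n+O(1)$.

**The Belief-Dependent Option:** Wolfe and Singh show that their two-state example has option-level rank at least 3. That rank is in fact infinite. With $\sigma=stay\ o_1$, their system has $P(\sigma^l)=(0.2^l+0.8^l)/2$. The option history $\sigma^l(\omega,o_\alpha)$ has probability

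$$u_l=\frac{P(\sigma^{l+1})^2}{P(\sigma^l)}=0.8^l\,\phi(4^{-l}),\qquad\phi(z)=\frac{(0.8+0.2z)^2}{2(1+z)}.$$

Finite rank would give a linear recurrence for $u_l$, and hence a linear relation among the rational functions $\phi(4^{-j}z)$. No such relation exists, because their poles $-4^j$ are distinct.

## 5. Related Work

The closest earlier result is Theorem 4 of Wolfe and Singh (2006). Separating the agent's probabilities from the environment's, as in (1), and averaging over primitive histories, as in (2), come from their Lemmas 3 and 2. Their argument adapts readily to stochastic termination, so the contribution here is the treatment of dependence on the past. Bacon et al. (2015) obtain compact PSRs that predict the durations of options in MDPs.

For finite-state options, composition of weighted transducers (Pereira & Riley, 1996) gives a bound proportional to the number of states. Section 4 shows that this can be loose by an arbitrarily large factor. We know of no earlier work that determines the worst-case rank for a given history-dependent option set.

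The algebraic tools are borrowed. The link between inner rank and matrix substitution goes back to Amitsur and Cohn, and we use the version for power series due to Klep et al. (2020). The divisibility step in Lemma 6 follows the regularity argument of Ivanyos et al. (2017). Lemma 7 adapts the usual one-step-extension search for core tests (Littman et al., 2002). Theorem 4 uses the identity of Amitsur and Levitzki (1950), and Theorem 5 uses the algorithm of Garg et al. (2020).

## 6. Conclusion

The memory rank bounds the size of an option-level PSR for every option set. For tame sets containing the primitives, it gives the exact worst-case growth rate. All of our lower bounds assume that the primitives are available, and we do not determine the worst case without them. We also leave open whether the slope $\kappa$ is attained by every non-tame set of finite memory rank that contains the primitives.

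## Appendix

**Substituting Matrices:** Let $\mathcal B_m$ be the set of tuples $X=(X_\sigma)$ of real $m\times m$ matrices with $\sum_\sigma\|X_\sigma\|<1$, in the maximum absolute row sum norm. This set is open and convex. A series with bounded coefficients converges absolutely on it and defines an analytic function.

*Generic* means outside a set of measure zero. An analytic minor that is nonzero somewhere on a connected domain is nonzero generically.

**Lemma 6.** *Let $B$ be a finite matrix of series with bounded coefficients. Then $rank\,B(X)\le\rho(B)\,m$ for all $X\in\mathcal B_m$. For all sufficiently large $m$, equality holds generically.*

*Proof.* Let $\Xi$ be a tuple of $m\times m$ matrices of independent commuting variables $\xi$. Let $r_m$ be the rank of $B(\Xi)$ over the fraction field of $\mathbb R[[\xi]]$. The minors of $B(\Xi)$ are the Taylor series of those of $B(X)$, so $r_m$ is both the maximum and the generic rank on $\mathcal B_m$.

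We use two results of Klep et al. (2020):

1. $\rho(B)=\max_mr_m/m$. This is the formal-series version of their Theorem 5.7, and follows from their Theorem 3.8.
2. The matrices $g(\Xi)$, $g\in\mathcal S$, lie in a skew field of $m\times m$ matrices. This is their Proposition 3.4.

By the second result, Gaussian elimination on $B(\Xi)$ can be done in $m\times m$ blocks, so $m$ divides $r_m$. Suppose the maximum in the first is attained at $m_0$. Direct sums padded with zeros give $r_m\ge\rho(B)m_0\lfloor m/m_0\rfloor$. For large $m$ this exceeds $(\rho(B)-1)m$, so $r_m=\rho(B)m$. □

For a finite set $V$ of option tests, put

$$\kappa_k(V)=\rho\bigl([T_h(v)]_{|h|\ge k,\,v\in V}\bigr),\qquad\kappa(V)=\min_k\kappa_k(V).$$

**Lemma 7.** *If $\epsilon\in V$ and $\kappa_k(V)=\kappa_k(V\cup\Gamma V)$, then $\kappa_k=\kappa_k(V)$. Consequently $\kappa=\sup_V\kappa(V)$.*

*Proof.* Put $r=\kappa_k(V)$, and take $m$ large and $X\in\mathcal B_m$ generic. Consider the bounded $\mathbb R^m$-valued functions $\varphi_{v,y}(h)=T_h(v)(X)y$ on $\{h:|h|\ge k\}$.

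By Lemma 6, those with $v\in V$ span a space $E$ of dimension $rm$. Those with $v\in V\cup\Gamma V$ span a space of dimension at most $rm$, which is therefore $E$ too. By (1), the linear map

$$\varphi\mapsto\Bigl(h\mapsto\sum_x\tau_h(\gamma,x)X(x)\varphi(hx)\Bigr)$$

sends $\varphi_{v,y}$ to $\varphi_{\gamma v,y}$, so it preserves $E$. Since $E$ contains every $\varphi_{\epsilon,y}$, it contains every $\varphi_{v,y}$. This holds for all large $m$, so Lemma 6 gives $\kappa_k=r$.

For the second claim, clearly $\kappa(V)\le\kappa$. If the supremum is finite, choose $V\ni\epsilon$ attaining it. For large $k$, both $\kappa_k(V)$ and $\kappa_k(V\cup\Gamma V)$ equal the supremum, and the first claim applies. □

**Building Systems of Large Option-Level Rank:** From here through the proof of Theorem 4, $\Omega$ contains the primitives and $R=R_\Omega$. For a row vector $\lambda\in\mathbb R^m$ and $X\in\mathcal B_m$, let $W(\lambda,X)$ be the span of the functions

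$$h\mapsto\lambda X(h)\,T_h(v)(X)\,y,\qquad v\in\Gamma^*,\ y\in\mathbb R^m.$$

The pair $(\lambda,X)$ need not describe probabilities. The next lemma converts it into a system.

**Lemma 8.** *Let $P_0$ have rank at most $n$, and let $F\subseteq\mathcal C^\Omega(P_0)$ be a finite-dimensional subspace. Suppose that some $W(\lambda,X)$ with $X\in\mathcal B_m$ contains $d$ functions that are linearly independent modulo $F$. Then $R(n+m)\ge\dim F+d$.*

*Proof.* Choose the $d$ functions among the spanning functions, and hold their $v$ and $y$ fixed. Together with a basis of $F$, they have a nonzero maximal minor on some finite set of histories. This minor is analytic in $(\lambda,X)$, so it is generically nonzero.

Let $(\alpha,N,e)$ represent $P_0$ in size at most $n$, and let $\mathbf 1$ be the all-ones column. By genericity and rescaling of $\lambda$, we can keep the minor nonzero and also arrange that:

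- $\lambda$ and $X$ have positive entries, and $\lambda\mathbf 1=1$;
- $X_s$ and $N_s$ have no common eigenvalue;
- the vectors $X_s^j\mathbf 1$, $j\ge0$, span $\mathbb R^m$.

Define a system $P_1$ that starts in one of $m$ hidden states, drawn from $\lambda$. Under action $a$, it moves from $i$ to $j$ and emits $o$ with probability $(X_{ao})_{ij}$. With the remaining probability, it emits $o_2$ and starts a fresh copy of $P_0$.

For $0<\eta<1$, the system $P_\eta=\eta P_1+(1-\eta)P_0$ has the representation

$$\alpha'=(\eta\lambda,\ (1-\eta)\alpha),\qquad M_\sigma=\begin{pmatrix}X_\sigma&z_\sigma\alpha\\0&N_\sigma\end{pmatrix},\qquad e'=\begin{pmatrix}\mathbf 1\\e\end{pmatrix}.$$

Here $z_{ao_2}=\mathbf 1-\sum_oX_{ao}\mathbf 1$, and all other $z_\sigma$ are zero. So $P_\eta$ has rank at most $n+m$.

The matrix $M_s$ is block diagonal. If $\chi$ is the characteristic polynomial of $N_s$, then $\chi(N_s)=0$ and $\chi(X_s)$ is invertible. Hence the vectors $M_s^j\chi(M_s)e'$ span $\mathbb R^m\oplus0$. It follows that $\mathcal C(P_\eta)$ contains $h\mapsto\lambda X(h)y$ for every $y$. By (3), $W(\lambda,X)\subseteq\mathcal C^\Omega(P_\eta)$.

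Each basis element of $F$ is a finite combination of functions $L_vP_0$. The same combination of the $L_vP_\eta$ lies in $\mathcal C^\Omega(P_\eta)$ and converges to that element pointwise as $\eta\to0$. For small $\eta$, the minor stays nonzero after this replacement. Now apply (2). □

**Lemma 9.** *Let $c_1,\dots,c_b:\Sigma^*\to\mathbb R$ have no nontrivial linear combination with finite support. Let $F$ be a finite-dimensional space of functions on $\Sigma^*$. For every $m$ and generic $(\lambda,X)$, the $bm$ functions $c_i(h)(\lambda X(h))_j$ are linearly independent modulo $F$.*

*Proof.* Let $(g_l)$ be a basis of $F$. We first show that the functions $t^{|h|}c_i(h)$ and $g_l(h)$ are independent over $\mathbb R(t)$. After clearing denominators, a relation reads

$$t^{|h|}\sum_i\phi_i(t)c_i(h)=\sum_l\psi_l(t)g_l(h)\qquad\text{for all }h,$$

with polynomials $\phi_i,\psi_l$. Once $|h|$ exceeds every $\deg\psi_l$, both sides must be zero. Comparing coefficients of $t$ gives finitely supported combinations of the $c_i$. So all $\phi_i$ vanish, and then all $\psi_l$ vanish.

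Some maximal minor is therefore a nonzero polynomial in $t$. Hence the functions $t^{|h|}c_i(h)$ are independent modulo $F$ for all but finitely many real $t$. Choose small $t_1,\dots,t_m$ in turn, each time adding the new functions to $F$. The conclusion holds for $\lambda=(1,\dots,1)$ and $X_\sigma=\operatorname{diag}(t_1,\dots,t_m)$, and hence generically. □

**Lemma 10.** *Suppose $\Omega$ is tame and $R(n)<\infty$ for all $n$. Then for each option test $v$, the series $T_h(v)$ span a finite-dimensional real vector space.*

*Proof.* Fix $\gamma$ and write $T_h(\gamma)=\sum_ic_i(h)K_i$, where the $K_i$ are a basis chosen among the $T_h(\gamma)$.

There are $m$ and $X\in\mathcal B_m$ such that all $X_\sigma$ are invertible and the matrices $K_i(X)$ are linearly independent. To see this, choose $\ell$ so that the $K_i$ remain independent after words longer than $\ell$ are deleted. Let $X_\sigma$ be a small multiple of right multiplication by $\sigma$ on these truncated series. Then perturb the $X_\sigma$ to make them invertible.

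By Lemma 8 with $n=1$ and $F=0$, each $W(\lambda,X)$ has dimension at most $R(m+1)$. Let $W$ be the sum of these spaces over the unit vectors $\lambda$. For a primitive word $w$, we have $T_h(w\gamma)=w\,T_{hw}(\gamma)$. So the entries of

$$X(h)X(w)\sum_ic_i(hw)K_i(X),$$

as functions of $h$, belong to $W$. Multiply on the left by $X(w)^{-1}X(h)^{-1}$ and use the independence of the $K_i(X)$. This places $h\mapsto c_i(hw)$ in the span of the products of an entry of $X(h)^{-1}$ with a member of $W$. That span is finite-dimensional and does not depend on $w$.

Since $\Gamma$ is finite, a single finite-dimensional space $U$ contains all the functions $h\mapsto\tau_{hw}(\gamma,x)$. By (1), each function $h\mapsto\tau_h(v,x)$ is a finite sum of products of $|v|$ members of $U$. So the real matrix $[\tau_h(v,x)]_{h,x}$ has finite rank. □

*Proof of Theorem 2.* If some $R(n)$ is infinite, then so are all later values, and $\kappa=\infty$ by Theorem 1. We may therefore assume that all values are finite.

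Fix a finite $V\ni\epsilon$. By Lemma 10, the real spans of the rows $(T_h(v))_{v\in V}$ with $|h|\ge k$ form a decreasing sequence of finite-dimensional spaces. Choose $k$ after which this sequence is constant, and let $B$ be a matrix whose rows are a basis of the limit. For every $k'\ge k$, the rows of $B$ and the rows with $|h|\ge k'$ are real combinations of each other. So $\rho(B)=\kappa(V)$.

For $|h|\ge k$, write $T_h(v)=\sum_ic_i(h)B_{iv}$. For shorter $h$, put $c_i(h)=0$. The vectors $(c_i(h))_i$ with $|h|\ge k'$ span the whole coordinate space for every $k'$. Thus the $c_i$ satisfy the hypothesis of Lemma 9.

Let $P_0$ attain $R(n)$ and put $F=\mathcal C^\Omega(P_0)$. Let $F'$ be the sum of $F$ and the space of functions supported on $\{h:|h|<k\}$. For $y=(y_v)_{v\in V}$ we have, modulo $F'$,

$$\sum_{v\in V}\lambda X(h)T_h(v)(X)y_v\equiv\sum_ic_i(h)\,\lambda X(h)\,(B(X)y)_i,$$

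where $(B(X)y)_i\in\mathbb R^m$ is the $i$th block.

Take $m$ large and $(\lambda,X)$ generic. By Lemma 6, $B(X)$ has rank $\kappa(V)m$. By Lemma 9, the displayed functions then span $\kappa(V)m$ dimensions modulo $F'$, and hence at least that many modulo $F$. Lemma 8 gives

$$R(n+m)\ge R(n)+\kappa(V)\,m\qquad\text{for all $n$ and all large }m.\tag{4}$$

If $\kappa=\infty$, then $\kappa(V)$ is unbounded by Lemma 7, and (4) gives $R(n)/n\to\infty$.

If $\kappa<\infty$, Lemma 7 provides $V$ with $\kappa(V)=\kappa$. By Theorem 1, the integers $R(n)-\kappa n$ are at most $N_k$ for any $k$ with $\kappa_k=\kappa$. They therefore attain a maximum $c\ge R(1)-\kappa\ge1-\kappa$, at some $n_0$. By (4), they also equal $c$ at $n_0+m$ for every large $m$. □

**Necessity of Locality:** We construct matrices that lead two histories to the same state even though an option treats those histories differently.

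*Proof of Theorem 3.* Theorem 1 gives sufficiency. If $\Omega$ is not local, then $\Delta=T_g(\gamma)-T_\epsilon(\gamma)\ne0$ for some $\gamma$ and some nonempty history $g$. Choose a word $x_0$ whose coefficient $\Delta_{x_0}$ is nonzero.

Write $\overline w$ for $w$ with all leading copies of $g$ removed. Let $Z$ be the set of words $w=\overline w$ of length at most $|g|+|x_0|$, and put $m=|Z|$. Index the unit row vectors $\mathbf e_w$ by $Z$, and set $\mathbf e_w=0$ for $w\notin Z$. For small $t>0$, define $\lambda=\mathbf e_\epsilon$ and $\mathbf e_wX_\sigma=t\,\mathbf e_{\overline{w\sigma}}$ for $w\in Z$. Then $\lambda X(w)=t^{|w|}\mathbf e_{\overline w}$ for every word $w$.

The $m$ coordinate functions of $\lambda X(h)$ belong to $W(\lambda,X)$ and are independent. Each satisfies $\varphi(g)=t^{|g|}\varphi(\epsilon)$. The function $\varphi(h)=\lambda X(h)T_h(\gamma)(X)\mathbf e_{\overline{x_0}}^\top$ also belongs to $W(\lambda,X)$, but

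$$\varphi(g)-t^{|g|}\varphi(\epsilon)=t^{|g|}\sum_{x:\ \overline x=\overline{x_0}}\Delta_x\,t^{|x|}.$$

This is a nonzero power series, so it is nonzero for small $t>0$. Hence $W(\lambda,X)$ has a subspace $W'$ of dimension $m+1$.

Rank-one systems span an infinite-dimensional space, since they realize $P_0(s^j)=\theta^j$ for every $\theta\in[0,1]$. Choose such a $P_0$ outside $W'$. Lemma 8 with $F=\mathbb RP_0$ gives $R(m+1)\ge m+2$. □

**Realizing Every Growth Function:** The idea is to alter an option in ways that systems below a prescribed rank cannot detect.

*Proof of Theorem 4.* Suppose $R$ is finite-valued. We have $R(1)\ge1$. Apply Lemma 9 with $b=m=1$ and $c_1=1$, and then Lemma 8, to a system attaining $R(n)$. This gives $R(n+1)\ge R(n)+1$, which proves necessity.

*The polynomials.* For each $j\ge2$ there is a polynomial $q_j$ in two noncommuting variables with the following properties:

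- It vanishes on all pairs of matrices of size less than $j$.
- For every $n\ge j$, it is nonzero on some pair of real $n\times n$ matrices with all row sums 1.

To construct it, take the standard polynomial $\sum_\nu\operatorname{sgn}(\nu)\,y_{\nu(1)}\cdots y_{\nu(2j-2)}$, summed over permutations $\nu$. It vanishes on matrices of size less than $j$ (Amitsur & Levitzki, 1950). At the matrix units $E_{11},E_{12},E_{22},\dots,E_{j-1,j}$, its value is $E_{1j}$.

Words in $Y_1=\operatorname{diag}(1,\dots,j)$ and $Y_2=I+\sum_iE_{i,i+1}$ span the upper triangular matrices. By multilinearity, some substitution of words for the $y_i$ is therefore nonzero at $(Y_1,Y_2)$. Let $q_j$ be the result. The matrices $Y_1,Y_2$ fix a common nonzero column vector. Padding them with an identity block and conjugating that vector to $\mathbf 1$ gives the second property.

*The option.* Let $f$ be nonnegative and nondecreasing. For $0\le i<\sup f$, let $n_i$ be the least $n$ with $f(n)>i$. Put $U_l=\sum_oa_lo$ for $l=1,2$, and define

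$$\Delta_1(o)=a_1o-a_2o,\qquad\Delta_j(o)=q_j(U_1,U_2)\,(a_1o)\quad(j\ge2).$$

Executing $a_{l_1},\dots,a_{l_r}$ open-loop with last observation $o$ has the series $U_{l_1}\cdots U_{l_{r-1}}(a_{l_r}o)$. Each $\Delta_j(o)$ is a finite combination of such series, with coefficients independent of $o$. These coefficients sum to zero; for $j\ge2$ this is because $q_j(1,1)=0$.

Let $\omega$ draw a nonempty word over $\{a_1,a_2\}$ from a fixed distribution of full support and execute it. Call the resulting series $K(o)$. At each history $s^i$ with $i<\sup f$, perturb the distribution so that

$$T_{s^i}((\omega,o))=K(o)+\eta_i\Delta_{n_i}(o)$$

for a small $\eta_i>0$. Conditioning on the actions already taken turns each distribution into a policy and a termination condition. Let $\Omega$ consist of $\omega$ and the primitives.

*Upper bound.* Let $(\alpha,M,e)$ represent $P$ in size at most $n$. Let $E$ be the span of the indicator functions $\delta_{s^i}$ with $i<f(n)$. For $\varphi=\alpha M(\cdot)y\in\mathcal C(P)$,

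$$L_{(\omega,o)}\varphi=\varphi'+\sum_i\eta_i\bigl[\alpha M_s^i\,\Delta_{n_i}(o)(M)\,y\bigr]\delta_{s^i}.\tag{5}$$

Here $\varphi'$ is the contribution of $K(o)$. It is a pointwise convergent combination of the functions $\varphi(\cdot\,x)$, so it lies in the finite-dimensional space $\mathcal C(P)$. The terms with $i\ge f(n)$ vanish, because for them $n_i>n$.

Every $L_\gamma$ preserves $E$, since $\{s^i:i<f(n)\}$ is closed under prefixes. The primitives preserve $\mathcal C(P)$. So $\mathcal C(P)+E$ contains $P$ and is invariant under all $L_\gamma$. By (2), $R(n)\le n+f(n)$.

*Lower bound.* If $f(n)=0$, the necessity argument already gives $R(n)\ge n$. Otherwise put $i=f(n)-1$. Consider the affine space of pairs $(\alpha,M)$ of size $n$ with $\alpha\mathbf 1=1$ and $\sum_oM_{ao}\mathbf 1=\mathbf 1$ for every $a$. Its positive points form a nonempty relatively open set, and they define systems with $e=\mathbf 1$.

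In this space $M_s$ can be chosen freely, independently of $\alpha$, $U_1(M)$ and $U_2(M)$, by adjusting $M_{a_1o_2}$. So each of the following holds outside a proper algebraic subset:

- $M_s$ is invertible;
- the vectors $\alpha M_s^j$ span $\mathbb R^n$, and so do the vectors $M_s^j\mathbf 1$;
- $\alpha M_s^i\Delta_{n_i}(o_1)(M)\ne0$.

To see that the last condition can be met, take $M_s=I$. If $n_i=1$, take $M_{a_2o_1}=0$. Otherwise use the second property of $q_{n_i}$ and a suitable $\alpha$.

Choose a positive point meeting all three conditions. Then $\dim\mathcal C(P)=n$. Also $\mathcal C(P)\cap E=0$, because a member of $\mathcal C(P)$ that vanishes on all long words $s^j$ is zero.

By (3) and (5), $\mathcal C^\Omega(P)$ contains $\mathcal C(P)$ and a member of $E$ that is nonzero at $s^i$. The operator $L_s$ preserves $\mathcal C^\Omega(P)$, sends $\delta_{s^j}$ to $\delta_{s^{j-1}}$, and sends $\delta_\epsilon$ to zero. Applying it repeatedly gives a basis of $E$. Hence $R(n)\ge n+f(n)$. □

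**The Algorithm:** Lemma 7 supplies a stopping rule for a greedy search over tests.

*Proof of Theorem 5.* Let $Q$ be the automaton's state set. The row $(T_h(v))_v$ depends only on the state reached by $h$. For every $k\ge|Q|$, the histories of length at least $k$ reach the same set of states, namely those reachable through a cycle. So $\kappa=\kappa_{|Q|}$, and we need at most $|Q|$ rows.

Start with $V=\{\epsilon\}$. While some test in $\Gamma V$ raises the inner rank, add it to $V$. There are fewer than $|Q|$ additions, so all tests considered have length at most $|Q|$. At termination, each test in $\Gamma V$ adds nothing to the column space at a large generic $X$, by Lemma 6. They therefore add nothing jointly, and Lemma 7 shows that the current rank is $\kappa$.

It remains to compute each inner rank. Chaining the controllers in a test while tracking the automaton gives a weighted automaton of polynomial size for each entry. So the matrix has the form $B(I-\Lambda)^{-1}C$, where $\Lambda=\sum_\sigma\Lambda_\sigma\sigma$ is $d\times d$ and $B,C,\Lambda_\sigma$ are rational matrices of polynomial size. Schur complementation and Lemma 6 give

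$$\rho\begin{pmatrix}I-\Lambda&C\\B&0\end{pmatrix}=d+\rho\bigl(B(I-\Lambda)^{-1}C\bigr).$$

By Lemma 6, the left side is the largest normalized rank under matrix substitution, that is, the noncommutative rank of a matrix of affine forms. For rational coefficients, this rank is computable in deterministic polynomial time (Garg et al., 2020, Theorem 1.18 and Remark 1.19 of the arXiv version). □
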